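# The Price of a Large Range in Private Black-Box Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinke and Steinke showed how to estimate any real-valued black-box statistic under $(\varepsilon,\delta)$-differential privacy by evaluating it on overlapping subsets of the data. Their number of evaluations is doubly exponential in $\log^*|\mathcal Y|$, where $\mathcal Y$ is the range of the statistic, whereas the known lower bounds stop growing once $|\mathcal Y|$ exceeds $1/\delta$. We show that doubly exponential growth is necessary, even for adaptive algorithms and monotone statistics. This holds for fixed $\varepsilon$ and sufficiently small fixed $\delta$, whenever the algorithm must match the unknown accuracy that the statistic attains on a fraction $p\ge4\varepsilon$ of the data. For fixed $p\ge 4\varepsilon$, and $\delta$ a small enough inverse polynomial in $d$, we also show that approximating a $d$-bit statistic in Hamming distance requires $\exp(\Omega(\sqrt d))$ evaluations.

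## 1 Introduction

Differential privacy [DMNS06] is usually achieved by adding noise in proportion to the sensitivity of the function being released. When the function $f$ is available only as an oracle, there is no sensitivity bound to work with. Sample-and-aggregate [NRS07] handles this case by evaluating $f$ on disjoint parts of the dataset and privately combining the results. It needs few evaluations, but each one sees only a small share of the data. Steinke and Steinke [SS26] allowed the parts to overlap and obtained the following tradeoff.

**Theorem 1.1** ([SS26, Theorem 1.1]). *Let $\mathcal Y\subset\mathbb R$ be finite and let $n\ge m\ge t_*=\frac1\varepsilon\log(1/\delta)\exp(O(\log^*|\mathcal Y|))$. There is an algorithm $M^f$ on $n$ records that is $(\varepsilon,\delta)$-differentially private for every $\mathcal Y$-valued $f$ and makes*
$$k<\frac{\binom n{t_*}}{\binom m{t_*}}\left(1+\log\binom m{t_*}\right)+1$$
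*queries. If $f$ is within $\alpha$ of $\nu$ with probability $1-\beta$ on $n-m$ i.i.d. samples, then $M^f$ is within $\alpha$ of $\nu$ with probability at least $1-k\beta$ on $n$ such samples.*

Write $p=(n-m)/n$ for the fraction of the data given to each evaluation. If $m\ge n/2\ge2t_*$, then $\frac{n-i}{m-i}\le1+4p$ for all $i<t_*$, so
$$k\le e^{4pt_*}\cdot O(t_*\log n).\tag{1.1}$$
This bound is doubly exponential in $\log^*|\mathcal Y|$. The lower bound in the same paper stays bounded as $|\mathcal Y|\to\infty$, and its authors identify this as the main gap in their results.

There are two reasons to hope for a much better algorithm. First, privately finding a point between the extremes of a dataset takes only $\tilde O(\log^*|\mathcal Y|)$ records [CLNSS23]. Second, the algorithm of Theorem 1.1 fixes its queries in advance. An adaptive algorithm could instead search for the influential records and discard them.

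### 1.1 Our Contributions

We show that the doubly exponential growth is unavoidable. Throughout, we set $t=\frac1\varepsilon\log\frac\varepsilon\delta$ and assume
$$p\ge4\varepsilon,\qquad 0<\delta\le c\varepsilon,\qquad n\ge t.\tag{1.2}$$
Here and below, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one.

**Theorem 1.2 (Main Result).** *Assume (1.2). Let $\beta>0$, and let $\mathcal Y\subset\mathbb R$ be finite with*
$$R:=2^{\log^*|\mathcal Y|-\log^*(pt)}\ge C.$$
*Let $M^f:\mathbb Z^n\to\mathcal Y$ make at most $k<\infty$ queries to an oracle $f:\mathbb Z^*\to\mathcal Y$. Suppose that the following hold for every monotone $f$.*

- ***Privacy:*** *$M^f$ is $(\varepsilon,\delta)$-differentially private.*
- ***Accuracy:*** *For every distribution $\mathcal D$ on $\mathbb Z$ and all $\nu,\alpha\in\mathbb R$,*
$$\Pr_{X\gets\mathcal D^{n-m}}[|f(X)-\nu|\le\alpha]\ge1-\beta\quad\Longrightarrow\quad\Pr_{X\gets\mathcal D^n}[|M^f(X)-\nu|\le\alpha]\ge\tfrac12.$$

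*Then:*

*(i) $\log k\ge c\sqrt{ptR}-pt$.*

*(ii) If $M$ is non-adaptive, then $\log k\ge c\,ptR$.*

*(iii) $\log(1/\beta)\ge c\,ptR$.*

Some remarks help to interpret the theorem.

1. Part (i) applies to adaptive algorithms, including those that evaluate $f$ on fabricated records. It holds however large $n$ is and however small $\beta$ is.

2. Fix $\varepsilon\le1/8$ and $0<\delta\le c\varepsilon$, and take $m=n/2$. By part (i) and Theorem 1.1, the least number of queries achievable over all $n\ge t$ and $\beta>0$ is
$$k=\exp\big(\exp(\Theta(\log^*|\mathcal Y|))\big)\qquad\text{as }|\mathcal Y|\to\infty.$$

3. In Theorem 1.1, $k$ is both the number of queries and the factor by which the failure probability grows. Parts (ii) and (iii) address these two roles. Suppose that $m\ge n/2\ge 2t_*$, $\delta\le\varepsilon^2$ and $\log^*|\mathcal Y|\ge2\log^*(pt)$. Then both parts match the exponent in (1.1), up to a constant factor and the constant inside $O(\log^*|\mathcal Y|)$.

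4. As in Theorem 1.1, the algorithm is not told $\alpha$.

The same proof applies to vector-valued statistics. There the cost grows much faster, and it remains even when $\alpha$ is known.

**Theorem 1.3 (Vector-Valued Statistics).** *Assume (1.2), $pt\ge160\log d$, and $C\log(\varepsilon/\delta)\le\alpha\le d/8$. Let $\beta>0$. Let $M^f:\mathbb Z^n\to\{0,1\}^d$ make at most $k<\infty$ queries and be $(\varepsilon,\delta)$-differentially private for every $f:\mathbb Z^*\to\{0,1\}^d$. Suppose that, for all $f$, $\mathcal D$ and $\nu\in\{0,1\}^d$,*
$$\Pr_{X\gets\mathcal D^{n-m}}[\|f(X)-\nu\|_1\le\alpha]\ge1-\beta\quad\Longrightarrow\quad\Pr_{X\gets\mathcal D^n}[\|M^f(X)-\nu\|_1\le d/4]\ge\tfrac12.$$
*Then:*

*(i) $\log k\ge c\sqrt{p\alpha/\varepsilon}-pt$.*

*(ii) If $M$ is non-adaptive, then $\log k\ge c\,p\alpha/\varepsilon$.*

*(iii) $\log(1/\beta)\ge c\,p\alpha/\varepsilon$.*

For example, take $\varepsilon=0.1$, $\delta=d^{-41}$, $m=n/2$ and $\alpha=d/100$. Earlier lower bounds are then polynomial in $d$. Theorem 1.3 gives $\exp(\Omega(\sqrt d))$ for all algorithms and $\exp(\Omega(d))$ for non-adaptive ones. The latter exponent is attained even with pure differential privacy (Appendix A).

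### 1.2 Our Techniques

The lower bound of [SS26] hides $O(t)$ records, so that the oracle looks constant until a query omits all of them. Group privacy says nothing about larger groups, so this approach cannot go beyond $e^{O(pt)}$ queries when $p\le1/2$. We need an instance that stays hard for an algorithm that can find all such groups.

**A Tree of Distributions:** We place a data distribution and a label in $\mathcal Y$ at each vertex of a tree of high degree. Samples at adjacent vertices differ in about $t/10$ records. A query that omits those records can see the label of the neighbour.

**Slowly Changing Labels:** All labels within distance $r\approx R$ of a vertex lie in a target interval. We choose the labels so that, for each edge at that vertex, every point of the interval singles out this edge at one of its two ends. An algorithm that does not know which edge we are testing can rarely single it out. Its outputs at the two ends are therefore distinguishable, which contradicts privacy.

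**A Maze:** This argument fails if the algorithm can travel distance $r$, and an adaptive algorithm can walk along a tree one edge at a time. So we prune the tree at random. Most branches then end, but only long after they begin. We show that reaching depth $r$ takes a number of steps exponential in $\sqrt r$.

**From Queries to Steps:** One query tests many edges at once. We use a correlation inequality to show that $k$ adaptive queries nevertheless touch only $O(k^2r)$ vertices in expectation.

## 2 Related Work

### 2.1 Black-Box Algorithms

Theorem 1.1 builds on the shifted inverse mechanism of Fang, Dong and Yi [FDY22]. Linder, Raskhodnikova, Smith and Steinke [LRSS25] had extended that mechanism from monotone to arbitrary functions. Brown, Linder, Majid and Singhal [BLMS26] give faster algorithms for monotone statistics. One of these has no dependence on the range but takes $\alpha$ as an input, so Theorem 1.2 does not apply to it. Afzali, Ashtiani and Smith [AAS26] treat vector-valued functions.

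### 2.2 Lower Bounds

The closest results are the query lower bounds of [LRSS25, Theorem 6.1], [SS26, Theorem 5.1] and [BLMS26, Theorem 6.2]. In each, the exponent is governed by roughly $\frac1\varepsilon\log\min\{|\mathcal Y|,1/\delta\}$. We follow [SS26] in using a large random data universe to make fabricated records useless. The observation that lower bounds can hold for monotone oracles is due to [BLMS26].

The interior point problem needs $\Omega(\log^*|\mathcal Y|)$ records when $\delta$ is small compared with $1/n^2$ [BNSV15, ALMM19]. Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23] show that private quasi-concave optimisation has error $\tilde\Theta(2^{\log^*|\mathcal Y|})$, and [AAS26] reduce that problem to black-box evaluation. These results constrain how many records an algorithm must have or delete. They do not bound its queries when data is plentiful. Our labels in Section 5.1 adapt the prefix encoding of [BNSV15] and the doubling at each level that underlies the lower bound of [CLNSS23].

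### 2.3 Graphs That Are Hard to Explore

The idea of misleading a query algorithm with finite trees of many depths comes from oracle separations for adiabatic quantum computation, by Hastings [Has21] and by Gilyén, Hastings and Vazirani [GHV21]; see also [HLS26]. Those constructions are recursive. Ours uses independent random edge weights, and we analyse it directly.

## 3 Preliminaries

### 3.1 Notation

We write $\log$ for the natural logarithm and $[n]=\{1,\dots,n\}$. The quantity $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$. For a finite subset $P$ of an ordered set, $\mathrm{hull}(P)$ is the interval $[\min P,\max P]$.

An oracle is *monotone* if inserting an entry into its argument never decreases its value. An algorithm is *non-adaptive* if its queries are determined by its input and its coins.

We use the following parameters:
$$s=n-m,\quad\lambda=\log\frac\varepsilon\delta,\quad\kappa=\frac{pt}{80},\quad w=\frac t{10},\quad\Delta=\lfloor e^{7\kappa}\rfloor,\quad q=\Big(1-\frac wn\Big)^s.$$
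We have $q\le e^{-pw}=e^{-8\kappa}$. Together with (1.2), this gives
$$\Delta q\le e^{-\kappa},\qquad\kappa\ge\lambda/20,\qquad w\ge2\lambda/5.\tag{3.1}$$
By the choice of $c$ in (1.2), we may assume that $\lambda$, $\kappa$ and $w$ exceed any absolute constant we need.

### 3.2 Differential Privacy

As in [SS26], a dataset is an $n$-tuple that may contain a null symbol $\bot$, which oracles ignore. Two datasets are neighbours if one is obtained from the other by changing one entry to $\bot$. An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[M(x)\in G]\le e^\varepsilon\Pr[M(x')\in G]+\delta$ for all neighbours $x,x'$ and all sets $G$.

Replacing an entry takes two such changes, so iterating the definition gives the following.

**Lemma 3.1 (Group Privacy).** *If $M$ is $(\varepsilon,\delta)$-differentially private and $x,x'$ differ in at most $j$ positions, then $\Pr[M(x)\in G]\le e^{2j\varepsilon}\big(\Pr[M(x')\in G]+\delta/\varepsilon\big)$.*

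### 3.3 Probabilistic Tools

**Lemma 3.2** (Harris [Har60]). *For finitely many independent random bits, an increasing event $E$ and a decreasing event $F$ satisfy $\Pr[E\cap F]\le\Pr[E]\Pr[F]$.*

**Lemma 3.3** (Hoeffding [Hoe63]). *The mean of $g$ samples drawn without replacement from a population in $[0,1]$ exceeds the population mean by $a\ge0$ or more with probability at most $e^{-2ga^2}$.*

## 4 Lower Bound

Both of our theorems follow from one general statement. The range enters it only through the next definition.

**Definition 4.1 (Labelling Scheme).** A *labelling scheme* on a finite set $\mathcal Y$ has a finite set of *states*. Each state $\sigma$ has a *label* $y(\sigma)\in\mathcal Y$ and a *target* $A(\sigma)\subseteq\mathcal Y$. The scheme also specifies a random tuple $(\sigma,G,\sigma',G')$, where $\sigma,\sigma'$ are states and $G,G'\subseteq\mathcal Y$. Every state occurs with positive probability, and the following hold.

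- **Symmetry:** $(\sigma,G,\sigma',G')$ and $(\sigma',G',\sigma,G)$ have the same distribution.
- **Covering:** $A(\sigma)\subseteq G\cup G'$ always.
- **Sparsity:** For every state $\sigma$ and every $j\le\Delta$, independent draws $G^{(1)},\dots,G^{(j)}$ of $G$ given $\sigma$ satisfy
$$\mathbb E\Big[\max_{y\in\mathcal Y}|\{i:y\in G^{(i)}\}|\Big]\le e^{\kappa/2}+e^{-\lambda/2}j.$$

A *step* from $\sigma$ is a draw of $\sigma'$ given $\sigma$. We write $W_r(\sigma)$ for the set of labels of states reachable from $\sigma$ in at most $r$ steps.

Informally, $G$ is the set of outputs that single out the edge from $\sigma$ to $\sigma'$. Sparsity says that no output singles out many edges at once.

**Theorem 4.2 (Lower Bound, General Version).** *Assume (1.2). Fix a labelling scheme on a finite totally ordered set $\mathcal Y$, an integer $r\ge1$, and $\beta>0$. Let $M^f:\mathbb Z^n\to\mathcal Y$ make at most $k<\infty$ queries. Suppose that, for every monotone $f:\mathbb Z^*\to\mathcal Y$, the algorithm $M^f$ is $(\varepsilon,\delta)$-differentially private and satisfies*
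$$\Pr_{X\gets\mathcal D^s}[f(X)\in W_r(\sigma)]\ge1-\beta\quad\Longrightarrow\quad\Pr_{X\gets\mathcal D^n}[M^f(X)\in A(\sigma)]\ge\tfrac12\tag{4.1}$$
*for all distributions $\mathcal D$ and states $\sigma$. Then:*

*(i) $\log k\ge\frac18\sqrt{\kappa r}-4\kappa$.*

*(ii) If $M$ is non-adaptive, then $\log k\ge\kappa(r-7)$.*

*(iii) $\log(1/\beta)\ge\kappa r$.*

We first define a game on a tree and show that its player rarely reaches the boundary. We then show that a private and accurate algorithm yields a player who does.

### 4.1 The Tree Game

Fix an integer $\rho\ge1$. Take the ball of radius $\rho$ in the $\Delta$-regular tree, rooted at its centre, and let $e_1,\dots,e_\Delta$ be the edges at the root. The tree carries three independent kinds of randomness.

1. **States.** The root has a state $\sigma$ drawn from the scheme. For each $e_i$, independently draw $(G,\sigma')$ given $\sigma$. Call the set $G^{(i)}$, and give the state $\sigma'$ to the child. Every deeper vertex gets its state by an independent step from its parent's state. A vertex carries the label of its state.

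2. **Fuses.** Each edge $e$ has an independent *fuse* $\phi(e)\in\{0,1,2,\dots\}$ with
$$\Pr[\phi(e)\ge a]=(1-\theta)^a,\qquad\theta=1-e^{-\kappa/\rho}.$$
For a non-root vertex $v$, let $\phi(v)$ be the fuse of the edge above $v$. A vertex $u$ is *alive* if $\mathrm{dist}(v,u)<\phi(v)$ for every non-root $v$ on the path from the root to $u$, including $u$ itself. The root is alive, and ancestors of alive vertices are alive.

3. **Cuts.** Each edge $e$ has a set $T_e\subseteq[n]$. The events $i\in T_e$ are independent, each with probability $w/n$. For $S\subseteq[n]$, let $K_S$ be the set of vertices whose path from the root uses only edges with $T_e\cap S=\emptyset$.

A *player* is a randomised strategy that does not see this randomness. It adaptively queries at most $k$ sets $S\subseteq[n]$ with $|S|\ge s$. The answer to $S$ is the least label of an alive vertex in $K_S$. Finally the player outputs some $Y\in\mathcal Y$.

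The player *escapes* if, for one of its queries, $K_S$ contains an alive vertex at depth $\rho$.

Let $E_i$ be the event $\phi(e_i)\ge\rho$, under which the fuse of $e_i$ has no effect. We have $\Pr[E_i]=e^{-\kappa}$.

**Lemma 4.3.** *Every player satisfies*
$$\Pr[Y\in G^{(1)}\mid E_1]\le\gamma:=2e^{-11\kappa/2}+e^{-\lambda/2}.$$

*Proof.* Permuting the branches at the root preserves the distribution of the game and changes no answer. Hence $\Pr[Y\in G^{(i)}\text{ and }E_i]$ does not depend on $i$. The events $E_i$ are independent of the states and of the sets $G^{(i)}$, so sparsity gives
$$\Delta\Pr[Y\in G^{(1)}\text{ and }E_1]\le\mathbb E\Big[\max_y|\{i:E_i\text{ holds},\ y\in G^{(i)}\}|\Big]\le e^{\kappa/2}+e^{-\lambda/2}\Delta e^{-\kappa}.$$
Divide by $\Delta e^{-\kappa}$, which is at least $e^{6\kappa}/2$. ∎

### 4.2 Escaping Is Hard

We begin with a simpler model. An *explorer* is a randomised strategy whose coins are independent of the fuses. It repeatedly *probes* a vertex and learns whether that vertex is alive. It may probe only children of the root and children of vertices it has already found to be alive.

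**Lemma 4.4 (Maze).** *An explorer that probes $\mu$ vertices in expectation finds an alive vertex at depth $\rho$ with probability at most $4\rho\mu\cdot2^{-\rho\sqrt\theta}$.*

*Proof.* We count each vertex as its own descendant. Call a descendant $u$ of $v$ *$v$-alive* if $\mathrm{dist}(v',u)<\phi(v')$ for every $v'\ne v$ on the path from $v$ to $u$. For a probed vertex $v$, let $h(v)$ be the largest distance from $v$ to a probed $v$-alive descendant when the exploration ends.

A probed vertex has an alive parent. Hence no descendant of $v$ at distance greater than $\phi(v)$ is ever probed, and $h(v)\le\phi(v)$. Call $v$ *burnt* if $h(v)=\phi(v)$. Let $Z_a$ be the number of probed vertices with $h(v)\ge a$. Let $F_a$ be the number of burnt vertices with $h(v)=a$.

We first show that
$$\mathbb E[F_a]=\theta\,\mathbb E[Z_a].\tag{4.2}$$
Fix a non-root vertex $v$, the explorer's coins, and all fuses except $\phi(v)$. The vertex $v$ can count towards $Z_a$ only if $\phi(v)\ge a$. For all such values of $\phi(v)$, the exploration is identical until it first probes a $v$-alive descendant of $v$ at distance at least $a$. Indeed, every earlier probe is outside the subtree of $v$, or is at distance less than $a$ from $v$, or is dead because of another fuse.

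So $v$ counts towards $Z_a$ either for all $\phi(v)\ge a$ or for none. In the former case, it counts towards $F_a$ exactly when $\phi(v)=a$. Since $\Pr[\phi(v)=a]=\theta\Pr[\phi(v)\ge a]$, averaging and summing over $v$ proves (4.2).

Next we show that, in every run,
$$Z_a-Z_{a+1}\ge\sum_{a'\ge a}F_{a'}.\tag{4.3}$$
For each burnt $v$ with $h(v)\ge a$, choose a probed $v$-alive descendant $u$ at distance $\phi(v)$. Let $\psi(v)$ be the ancestor of $u$ at distance $a$ from $u$. It lies on the path from $v$ to $u$. The vertex $u$ is $\psi(v)$-alive, and no descendant of $v$ deeper than $u$ is probed. Hence $h(\psi(v))=a$.

It remains to check that $\psi$ is injective. Suppose that $\psi(v)=\psi(v')$ with $v\ne v'$. Both vertices are ancestors of $\psi(v)$, so we may assume that $v'$ is strictly below $v$. Their chosen descendants $u,u'$ have the same depth, and $v'$ lies on the path from $v$ to $u$. Thus $\mathrm{dist}(v',u)=\mathrm{dist}(v',u')=\phi(v')$. This contradicts the fact that $u$ is $v$-alive, and proves (4.3).

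Put $\mu_a=\mathbb E[Z_a]$ and $\tau_a=\sum_{a'\ge a}\mu_{a'}$. Equations (4.2) and (4.3) give
$$\mu_a\ge\mu_{a+1}+\theta\tau_{a+1},\qquad\tau_a\ge\mu_{a+1}+\tau_{a+1}.$$
Therefore $\Phi_a:=\mu_a+\sqrt\theta\,\tau_a$ satisfies $\Phi_a\ge(1+\sqrt\theta)\Phi_{a+1}$. We have $\mu_0=\mu$, and $\mu_a=0$ for $a\ge\rho$, so $\Phi_0\le2\rho\mu$.

Finding an alive vertex at depth $\rho$ forces $Z_{\rho-1}\ge1$. This has probability at most
$$\Phi_{\rho-1}\le2\rho\mu(1+\sqrt\theta)^{1-\rho}\le4\rho\mu\cdot2^{-\rho\sqrt\theta},$$
where we used $2^x\le1+x\le2$ for $x\in[0,1]$. ∎

The next lemma lets an explorer simulate a player.

**Lemma 4.5.** *For every player, the queries $S_1,S_2,\dots$ satisfy $\mathbb E\big[\sum_j|K_{S_j}|\big]\le2k^2\rho$.*

*Proof.* We may assume that there are exactly $k$ queries. Fix the states, the fuses and the player's coins, so that only the cuts are random. Order the alive vertices by label, breaking ties arbitrarily. Let $u_i$ be the first alive vertex of $K_{S_i}$ in this order.

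Fix $j\le k$. Let $H$ consist of the root and the paths from it to $u_1,\dots,u_{j-1}$. It has at most $k\rho$ vertices. Condition on $u_1,\dots,u_{j-1}$ and on the sets $T_e$ for the edges of $H$. This fixes $S_1,\dots,S_j$.

For the remaining edges, the indicators of $i\in T_e$ have their original product distribution, conditioned on the following event:

> For every $j'<j$ and every alive $u$ preceding $u_{j'}$, some edge $e$ on the path to $u$ has $T_e\cap S_{j'}\ne\emptyset$.

This event is increasing. Now consider a vertex at distance $a$ from $H$. It lies in $K_{S_j}$ only if $a$ particular edges outside $H$ all satisfy $T_e\cap S_j=\emptyset$. That event is decreasing and has unconditional probability at most $q^a$. By Lemma 3.2, its conditional probability is also at most $q^a$.

At most $k\rho\Delta^a$ vertices are at distance $a$ from $H$. By (3.1),
$$\mathbb E[|K_{S_j}|]\le k\rho\sum_{a\ge0}(\Delta q)^a\le2k\rho.$$
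Summing over $j$ completes the proof. ∎

**Proposition 4.6.** *Let $\xi$ be the probability that a player escapes. If $\rho\ge\kappa$, then $\xi\le k^2e^{-\sqrt{\kappa\rho}/4}$. If the player is non-adaptive, then $\xi\le ke^{-\kappa\rho}$ for every $\rho$.*

*Proof.* For a fixed query $S$, the set $K_S$ reaches depth $\rho$ with probability at most $(\Delta q)^\rho\le e^{-\kappa\rho}$. A union bound gives the second claim.

For the first claim, let an explorer draw the states, the cuts and the player's coins itself. It answers a query $S$ by searching $K_S$ from the root, stopping at dead vertices. All its probes lie in $\bigcup_jK_{S_j}$, and it finds an alive vertex at depth $\rho$ whenever the player escapes. Lemmas 4.4 and 4.5 give
$$\xi\le8k^2\rho^2\cdot2^{-\rho\sqrt\theta}.$$
Since $\rho\ge\kappa$, we have $\theta\ge(1-1/e)\kappa/\rho$, so $2^{-\rho\sqrt\theta}\le e^{-\sqrt{\kappa\rho}/2}$. Finally, $8\rho^2\le e^{\sqrt{\kappa\rho}/4}$ because $\kappa$ is large. ∎

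### 4.3 Private Algorithms Must Escape

*Proof of Theorem 4.2.* Fix an integer $\rho$ such that
$$\rho=r,\qquad\text{or}\qquad\rho\ge r\text{ and }\beta>e^{-\kappa r}.\tag{4.4}$$
We will turn $M$ into a player that escapes with probability at least $e^{-7\kappa}$.

**The tree.** Take an edge $e^*=v_1v_2$ of the infinite $\Delta$-regular tree. For $b\in\{1,2\}$, let $B_b$ be the ball of radius $\rho$ around $v_b$. Let $V=B_1\cup B_2$.

Draw $(\sigma_1,G_1,\sigma_2,G_2)$ from the labelling scheme, and give $v_b$ the state $\sigma_b$. Assign the other states by independent steps moving away from $e^*$. Give $e^*$ an infinite fuse, and give all other edges independent fuses as in the game. Whether a vertex is alive then does not depend on which of $v_1,v_2$ is the root. Let $U$ be the set of alive vertices in $V$, and let $U_b=U\cap B_b$.

By symmetry of the scheme, the following holds for each $b$. The ball $B_b$, with its states, its alive vertices and the set $G_b$, is distributed as in the tree game conditioned on $E_1$. Here $e^*$ plays the role of $e_1$, and $G_b$ that of $G^{(1)}$.

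**The data.** Let $J$ and then $J'$ be large integers. A *record* is a pair $(j,Q)$, consisting of a tag $j\in[J]$ and a set $Q\subseteq V$. Draw a uniformly random injection from records to $[J']$, and call its values *names*.

To sample from $\mathcal D_b$, choose a uniform tag $j$ and delete each edge of $V$ independently with probability $w/n$. Let $Q$ be the component of $v_b$, and return the name of $(j,Q)$.

We couple $X^1\gets\mathcal D_1^n$ and $X^2\gets\mathcal D_2^n$ by using the same tags and deletions. Let $T_e$ be the set of positions at which $e$ was deleted. These sets are distributed as the cuts of the game. The datasets $X^1$ and $X^2$ differ only at the positions in $T_{e^*}$.

**The oracles.** Define $f(x)$ by the first rule that applies.

1. If some entry of $x$ is not a name, return $\max\mathcal Y$.
2. If $x$ has fewer than $s$ distinct entries, return $\min\mathcal Y$.
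3. Intersect $U$ with the sets $Q$ of all records named in $x$. Return the least label in the intersection, or $\max\mathcal Y$ if it is empty.

Define $f_b$ in the same way, with $U_b$ in place of $U$. All three oracles are monotone. By the *instance* we mean the states, the sets $G_1,G_2$, the fuses and the names. It determines the oracles and the distributions.

**The player.** The player draws a uniformly random tuple of $n$ distinct elements of $[J']$ and runs $M$ on it. It handles each query of $M$ by the first rule that applies.

1. If the query has an entry outside this input, answer $\max\mathcal Y$.
2. If the query has fewer than $s$ distinct entries, answer $\min\mathcal Y$.
3. Submit the corresponding set of positions $S$ to the game, and pass on the answer.

It outputs whatever $M$ outputs. This player is non-adaptive if $M$ is. Let $\xi$ be its escape probability in the unconditioned game, and put
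$$\eta=e^\kappa\xi+\frac{n^2}J+\frac{kJ2^{|V|}}{J'-n}.$$

**Claim 4.7.** *Let $b\in\{1,2\}$, and let $Y$ be the output of the player on $B_b$. There is a coupling under which $M^f(X^b)=M^{f_b}(X^b)=Y$ with probability at least $1-\eta$.*

*Proof.* Use the same coins for $M$ in all three runs. The tags are distinct except with probability at most $n^2/J$. When they are distinct, $X^b$ is a uniform tuple of distinct elements, independent of the states, the sets $G_1,G_2$, the fuses and the cuts. We then use $X^b$ as the player's input. Otherwise the player draws a fresh input.

Condition on everything that determines the player's run, and suppose that the tags are distinct. In each query of $M$, mark the first entry outside $X^b$, if there is one. The names outside $X^b$ form a uniformly random subset of $[J']\setminus X^b$ of size less than $J2^{|V|}$. So some marked entry is a name with probability at most $kJ2^{|V|}/(J'-n)$.

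The player on $B_b$ escapes with probability at most $\xi/\Pr[E_1]=e^\kappa\xi$.

Suppose that none of these three failures occurs. For each set $S$ that the player submits, the intersection formed by $f$ is connected and contains $v_b$. It has no vertex at distance $\rho$ from $v_b$, so it equals $K_S\cap U_b$. Hence $f$ and $f_b$ both agree with the player on every query in its run, and the three runs coincide. ∎

**Accuracy.** Fix the instance and draw $X\gets\mathcal D_1^s$. Unless two tags coincide, $f_1(X)$ is the label of a vertex of $B_1$ lying in all $s$ components. If $\rho=r$, this label belongs to $W_r(\sigma_1)$. For larger $\rho$, it belongs to $W_r(\sigma_1)$ unless the intersection of the components reaches distance $r$ from $v_1$. That has probability at most $(\Delta q)^r\le e^{-\kappa r}$.

In either case of (4.4), the premise of (4.1) therefore holds for large $J$. Averaging over the instance and applying Claim 4.7 gives
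$$\Pr[M^f(X^1)\in A(\sigma_1)]\ge\tfrac12-\eta.\tag{4.5}$$
Claim 4.7 and Lemma 4.3 also give
$$\Pr[M^f(X^b)\in G_b]\le\gamma+\eta\qquad\text{for }b=1,2.\tag{4.6}$$

**Privacy.** The size of $T_{e^*}$ has mean $w$ and variance at most $w$. By Chebyshev's inequality, it exceeds $5w/4$ with probability at most $16/w$. Note that $2\varepsilon\cdot5w/4=\lambda/4$ and $\delta/\varepsilon=e^{-\lambda}$. Applying Lemma 3.1 for each fixed instance and averaging gives
$$\Pr[M^f(X^1)\in G_2]\le\frac{16}w+e^{\lambda/4}\big(\Pr[M^f(X^2)\in G_2]+e^{-\lambda}\big).\tag{4.7}$$

**Conclusion.** Since $A(\sigma_1)\subseteq G_1\cup G_2$, inequalities (4.5)–(4.7) yield
$$\frac12\le\frac{16}w+e^{-3\lambda/4}+2e^{\lambda/4}\gamma+3e^{\lambda/4}\eta.$$
By (3.1), $e^{\lambda/4}\le e^{5\kappa}$, and so $e^{\lambda/4}\gamma\le2e^{-\kappa/2}+e^{-\lambda/4}$. Thus the first three terms on the right sum to at most $1/8$. Choose $J$ and $J'$ so that the last two terms of $\eta$ contribute at most $1/8$ more. Then $3e^{6\kappa}\xi\ge1/4$, which implies
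$$\xi\ge e^{-7\kappa}.$$
In particular, $k\ge1$. We now apply Proposition 4.6.

Taking $\rho=r$ for a non-adaptive $M$ gives $ke^{-\kappa r}\ge e^{-7\kappa}$, which is (ii).

For general $M$, we obtain
$$\log k\ge\tfrac18\sqrt{\kappa\rho}-4\kappa.\tag{4.8}$$
This follows from Proposition 4.6 when $\rho\ge\kappa$, and the right side is negative otherwise. Taking $\rho=r$ gives (i).

If $\beta>e^{-\kappa r}$, then (4.8) holds for every $\rho\ge r$. This is impossible for finite $k$, which proves (iii). ∎

## 5 Applications

It remains to construct labelling schemes that allow a large $r$.

### 5.1 Real-Valued Statistics

Let $N_0=\Delta^3+2$ and $N_j=N_{j-1}^{N_{j-1}}$. For $j\ge1$, identify $[N_j]$ with the strings of length $N_{j-1}$ over the alphabet $[N_{j-1}]$, in lexicographic order.

**Proposition 5.1.** *For every $\ell\ge3$, there is a labelling scheme on $[N_\ell]$ in which each target $A(\sigma)$ is an interval containing $W_r(\sigma)$, where $r=2^{\ell-1}-2$.*

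The scheme encodes one bit as a list of $2^\ell$ points. The lists for the two values of the bit are interleaved. Nevertheless, any fixed point in the hull of a list almost always decodes to the bit of that list.

*Proof.* **Construction.** For each $j\in[\ell]$, independently draw a *key* $z^j\in[N_j]$ whose digits are independent and uniform in $\{2,\dots,N_{j-1}-1\}$.

For $a\in[N_{j-1}]$, let $\mathrm{lo}_j(a)$ and $\mathrm{hi}_j(a)$ be the smallest and largest strings that agree with $z^j$ before position $a$. Let $\mathrm{dec}_j(y)$ be the first position at which $y$ differs from $z^j$, or $N_{j-1}$ if there is none. Because the key avoids the extreme digits, the following hold.

- The map $\mathrm{lo}_j$ is strictly increasing and $\mathrm{hi}_j$ is strictly decreasing. Every value of $\mathrm{lo}_j$ is below every value of $\mathrm{hi}_j$.
- We have $\mathrm{dec}_j(\mathrm{lo}_j(a))=\mathrm{dec}_j(\mathrm{hi}_j(a))=a$.
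- We have $\mathrm{dec}_j(y)\ge a$ if and only if $\mathrm{lo}_j(a)\le y\le\mathrm{hi}_j(a)$.

For $b\in\{1,2\}$, define
$$P_b^0=\{b\},\qquad P_b^j=\mathrm{lo}_j(P_b^{j-1})\cup\mathrm{hi}_j(P_b^{j-1}).$$
Then $|P_b^j|=2^j$. We write $P[i]$ for the $i$-th smallest element of a set $P$.

The state $\sigma_b$ consists of $b$ and, for each $j$, the digits of $z^j$ strictly before position $a_j:=\max P_b^{j-1}$. It determines all of $P_b^0,\dots,P_b^\ell$. Define
$$y(\sigma_b)=P_b^\ell[2^{\ell-1}],\qquad A(\sigma_b)=\big[P_b^\ell[2],\,P_b^\ell[2^\ell-2]\big],$$
$$G_b=\{y\in\mathrm{hull}(P_b^\ell):(\mathrm{dec}_1\circ\cdots\circ\mathrm{dec}_\ell)(y)\ne b\}.$$
The scheme is $(\sigma_b,G_b,\sigma_{3-b},G_{3-b})$ for a uniformly random $b$. It is symmetric by construction.

**Interleaving.** For all $j$, both values of $b$, and all $i<2^j$, we claim that
$$P_b^j[i]<P_{3-b}^j[i+1].\tag{5.1}$$
This is vacuous for $j=0$. The sorted list $P_b^j$ consists of $\mathrm{lo}_j$ applied to $P_b^{j-1}$ in increasing order, followed by $\mathrm{hi}_j$ applied to $P_b^{j-1}$ in decreasing order. Within each half, (5.1) follows by induction from the monotonicity of these maps. Between the halves, it holds because the values of $\mathrm{lo}_j$ precede those of $\mathrm{hi}_j$.

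By (5.1), one step moves a rank by at most one. Hence every label reachable from $\sigma_b$ in at most $r$ steps lies between $P_b^\ell[2^{\ell-1}-r]$ and $P_b^\ell[2^{\ell-1}+r]$. That is, $W_r(\sigma_b)\subseteq A(\sigma_b)$.

**Covering.** Again by (5.1), $A(\sigma_b)$ lies in the hulls of both $P_1^\ell$ and $P_2^\ell$. No point decodes to both $1$ and $2$, so $A(\sigma_b)\subseteq G_1\cup G_2$.

**Sparsity.** Fix a state $\sigma=\sigma_b$. Conditioning on it fixes a prefix of each key and nothing else. The next digits $\zeta_j:=z^j_{a_j}$ are therefore independent, and $\zeta_j$ is uniform on $N_{j-1}-2$ values.

We show that, for each $y$, there are a level $j$ and a digit $\zeta$, depending only on $(\sigma,y)$, such that
$$y\in G_b\quad\Longrightarrow\quad\zeta_j=\zeta.\tag{5.2}$$
We may assume that $y\in\mathrm{hull}(P_b^\ell)$. Put $y^\ell=y$ and $y^{j-1}=\mathrm{dec}_j(y^j)$. Suppose that $y^j$ is determined by $(\sigma,y)$ and lies in $\mathrm{hull}(P_b^j)$. Then $y^{j-1}\ge\min P_b^{j-1}$, and there are two cases.

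- The string $y^j$ differs from $z^j$ before position $a_j$. Then $y^{j-1}$ is determined by $(\sigma,y)$ and lies in $\mathrm{hull}(P_b^{j-1})$. We continue at level $j-1$.
- The string $y^j$ agrees with $z^j$ before position $a_j$. We stop, and let $\zeta$ be its digit at position $a_j$. If $\zeta\ne\zeta_j$, then $y^{j-1}=a_j\in P_b^{j-1}$. Every element of $P_b^{j-1}$ decodes to $b$, so $y\notin G_b$.

Which case occurs depends only on $(\sigma,y)$. The first case cannot occur at level $1$, since $\min P_b^0=a_1$. So the procedure stops, and (5.2) follows.

Now take at most $\Delta$ independent draws of the keys given $\sigma$. The probability that two draws share $\zeta_j$ at some level $j$ is at most
$$\binom\Delta2\sum_{j\ge1}\frac1{N_{j-1}-2}\le\frac{\Delta^2}{N_0-2}=\frac1\Delta.$$
If this does not happen, then (5.2) shows that every $y$ lies in at most one of the sets $G^{(i)}$. The expected maximum in Definition 4.1 is thus at most $2\le e^{\kappa/2}$. ∎

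*Proof of Theorem 1.2.* We have $N_j^2\le2^{N_{j-1}^2}$ and $N_0=e^{O(pt)}$. Hence
$$\log^*N_j\le j+\log^*(pt)+O(1).$$
Let $\ell$ be the largest integer with $N_\ell\le|\mathcal Y|$. Since $R\ge C$, it exists and is at least $6$. Moreover, $r=2^{\ell-1}-2=\Omega(R)$.

Identify $[N_\ell]$ with the smallest $N_\ell$ elements of $\mathcal Y$, and use the scheme of Proposition 5.1. Condition (4.1) follows from the accuracy hypothesis by taking $[\nu-\alpha,\nu+\alpha]$ to be the real interval spanned by $A(\sigma)$. Theorem 4.2, with $\kappa=pt/80$, gives all three conclusions. ∎

### 5.2 Vector-Valued Statistics

*Proof of Theorem 1.3.* Order $\{0,1\}^d$ arbitrarily and let $g=\lceil18\lambda\rceil$. By hypothesis, $g\le\alpha/2\le d/16$.

The states are the points of $\{0,1\}^d$, and each is its own label. Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping a uniformly random set of $g$ coordinates. Define
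$$A(\sigma)=\{y:\|y-\sigma\|_1\le d/4\},\qquad G=\{y:\|y-\sigma'\|_1\le\|y-\sigma\|_1\le d/3\}.$$
Define $G'$ by exchanging $\sigma$ and $\sigma'$. Symmetry is immediate. A point of $A(\sigma)$ is within $d/3$ of both states, so it lies in $G$ or in $G'$. This is the covering property.

For sparsity, fix $\sigma$ and $y$. If $y\in G$, then $y$ and $\sigma$ differ in at most $d/3$ coordinates, and these include at least half of the flipped ones. By Lemma 3.3, this has probability at most $e^{-g/18}\le e^{-\lambda}$.

Let $Z_y$ count how many of $j$ independent copies of $G$ contain $y$. Then $\mathbb E[e^{Z_y}]\le\exp(2e^{-\lambda}j)$. By Jensen's inequality,
$$\mathbb E\big[\max_yZ_y\big]\le\log\sum_y\mathbb E[e^{Z_y}]\le d+2e^{-\lambda}j\le e^{\kappa/2}+e^{-\lambda/2}j.$$
The last step uses $pt\ge160\log d$.

Take $r=\lfloor\alpha/g\rfloor=\Omega(\alpha/\lambda)$, which is at least $14$ by the choice of $C$. Every point of $W_r(\sigma)$ is within distance $\alpha$ of $\sigma$, so (4.1) holds. Since $\kappa r=\Omega(p\alpha/\varepsilon)$, Theorem 4.2 completes the proof. ∎

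## 6 Discussion

We have shown that, under (1.2), the cost of private black-box estimation keeps growing with the range long after $|\mathcal Y|$ passes $1/\delta$. Adaptive queries do not stop this growth.

### 6.1 Interpretation

Table 6.1 compares the exponents. The result for real-valued statistics is purely asymptotic, since $\log^*|\mathcal Y|$ is tiny for any range that can be represented. The result for vectors shows the same obstruction growing with the dimension.

| | $\mathcal Y\subset\mathbb R$ | $\mathcal Y=\{0,1\}^d$, $\alpha=\Theta(d)$ |
|---|---|---|
| Earlier lower bounds on $\log k$ | $pt$ | at most $pt$ |
| Our bound on $\log k$, all algorithms | $\sqrt{ptR}$ | $\sqrt{pd/\varepsilon}$ |
| Our bound on $\log k$, non-adaptive algorithms | $ptR$ | $pd/\varepsilon$ |
| Our bound on $\log(1/\beta)$, all algorithms | $ptR$ | $pd/\varepsilon$ |
| Upper bound on $\log k$ and $\log(1/\beta)$ | $pt_*$ | $pd/\varepsilon$ |

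*Table 6.1: Leading terms up to constant factors, under the hypotheses of Theorems 1.2 and 1.3, with $m\ge n/2$ and $n$ large enough for the upper bounds to apply. The second row omits the term $-pt$. The last row omits additive logarithmic terms.*

Theorem 1.3 also covers Euclidean accuracy. Suppose that an algorithm with outputs in $\mathbb R^d$ preserves the $\ell_2$ error of $f$ up to a constant factor $L\ge1$. Rounding its output to $\{0,1\}^d$ gives the accuracy hypothesis of Theorem 1.3 with $\alpha=d/(16L^2)$.

### 6.2 Limitations & Further Work

Our bounds require $p\ge4\varepsilon$. Some such condition is necessary: if $p\le\delta$, then releasing the value of $f$ on one random subset is already private. We do not determine what happens between these two rates. Also, when $m\ll n$, the exponent in Theorem 1.1 has a factor $\log(n/m)$ that our bounds lack.

For adaptive algorithms, our exponent is the square root of the non-adaptive one. The loss comes from Lemma 4.4, and we do not know whether it is inherent.

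**Open Problem 6.1.** *In the setting of Theorem 1.3, take constant $\varepsilon$, inverse polynomial $\delta$, $m=n/2$ and $\alpha=d/100$. Can an adaptive algorithm succeed with $\exp(o(d))$ queries, if $n$ is large enough and $\beta$ is small enough?*

## A An Upper Bound for Vector-Valued Statistics

For comparison with Theorem 1.3, we record a direct adaptation of the algorithm of [SS26].

**Proposition A.1.** *Let $t'=\lceil2(d+2)/\varepsilon\rceil$, $n>m\ge n/2\ge2t'$ and $\alpha\le d/8$. There is a non-adaptive $(\varepsilon,0)$-differentially private algorithm that makes $k\le e^{4pt'}\cdot O(t'\log n)$ queries and satisfies the accuracy hypothesis of Theorem 1.3 with $\beta=1/(4k)$.*

*Proof.* By [SS26, Section 3.4], there are sets $S_1,\dots,S_k\subseteq[n]$ of size $n-m$, with
$$k<\frac{\binom n{t'}}{\binom m{t'}}\left(1+\log\binom m{t'}\right)+1,$$
such that every set of at most $t'$ positions is disjoint from some $S_i$. The stated bound on $k$ follows as in (1.1).

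Let $\mathrm{loss}(x,y)$ be the least size of a set that meets every $S_i$ for which $x_{S_i}$ has no null entry and $\|f(x_{S_i})-y\|_1>\alpha$. Changing entry $j$ to $\bot$ removes exactly the sets containing $j$ from this family, so the loss changes by at most $1$. Sampling $y\in\{0,1\}^d$ with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}(x,y)/2)$ is therefore $(\varepsilon,0)$-differentially private [MT07].

With probability at least $1-k\beta=3/4$, all $k$ values of $f$ are within $\alpha$ of $\nu$. In that case $\nu$ has loss $0$, while every $y$ with $\|y-\nu\|_1>2\alpha$ has loss greater than $t'$. Such a $y$ is selected with probability at most $2^de^{-\varepsilon t'/2}\le1/4$. Since $2\alpha\le d/4$, the claim follows. ∎
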